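# Optimal rate exponents for the drift parameters of critical continuous state and continuous time branching processes with immigration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the local minimax rate exponents for the two drift parameters of a critical continuous state branching process with immigration observed at integer times, apart from one boundary case. We assume non-degenerate branching, a positive immigration drift, a known diffusion coefficient, and known jump measures with finite third moments. The answer depends on a recurrence index $\tau$ and a small-jump index $\kappa$. The least squares rate $n$ for the criticality parameter cannot be improved if $\kappa+\tau>1$, and it can be improved by a power of $n$ if $\kappa+\tau<1$.

## 1. Introduction

Consider a continuous state and continuous time branching process with immigration (CBI process) starting from $0$, given by

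$$
\begin{aligned}
X_t={}&\int_0^t(\beta+bX_s)\,ds+\int_0^t\sqrt{2cX_s}\,d\mathcal B_s\\
&+\int_0^t\!\int_0^\infty\!\int_0^\infty z\,\mathbf 1_{\{r\le X_{s-}\}}\widetilde{\mathcal N}(ds,dz,dr)+\int_0^t\!\int_0^\infty z\,\mathcal M(ds,dz).
\end{aligned}\tag{1.1}
$$

Here $\beta,c\ge0$ and $b\in\mathbb R$. The noises are independent: $\mathcal B$ is a Wiener process, $\widetilde{\mathcal N}$ is a compensated Poisson random measure with intensity $ds\,\mu(dz)\,dr$, and $\mathcal M$ is a Poisson random measure with intensity $ds\,\nu(dz)$. The process is critical if $b=0$. Put

$$
C:=2c+\int_0^\infty z^2\mu(dz),\qquad \tilde\beta:=\beta+\int_0^\infty z\,\nu(dz).
$$

Barczy, Körmendi and Pap [1], who write $\tilde b$ for our $b$, take $c,\mu,\nu$ as known and estimate $(b,\tilde\beta)$ from $X_1,\dots,X_n$ by conditional least squares (CLS). For a critical process with $C>0$, $\tilde\beta>0$ and finite eighth moments, they prove that the estimator of $b$ has rate $n$ and that the estimator of $\tilde\beta$ is inconsistent. Weighted CLS estimators were studied by Huang et al. [12]. We ask what the best estimator can achieve in the model of [1].

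For critical Galton–Watson processes, weighted CLS estimates the immigration mean consistently. Let $\tau$ be twice that mean divided by the offspring variance. Wei and Winnicki [20] obtained the rate $\sqrt{\log n}$ for $\tau>1$. Recently Lu [17] obtained the rates $\log n$ for $\tau=1$ and $n^{(1-\tau)/2}$ for $\tau<1$. The closest lower bounds known to us come from the local asymptotic theory of Ben Alaya et al. [2, 3]. It covers $c>0$ and $\mu=0$ under continuous or high frequency observation. When $c=0$, Girsanov's theorem is not available for the drift, and the transition laws may have atoms or unbounded densities.

We suppose that $C>0$, $\beta>0$, and that $\mu,\nu$ have finite third moments. No regularity of these measures is required. With $\tau=2\tilde\beta/C$ and an explicit index $\kappa\in[0,2]$, we prove for $(\tau,\kappa)\ne(1,0)$ that the local minimax rate exponents are

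$$
\max\Big\{1,\frac{(1-\tau)^+}{\kappa}\Big\}\quad\text{for }b,\qquad\qquad \frac{(1-\tau)^+}{\kappa}\quad\text{for }\beta,
$$

see Theorem 3.2. For example, let $c=0$, $\nu=0$ and $\mu(dz)=z^{-1}e^{-z}dz$. Then the rate $n$ of [1] is optimal for $\beta>1/3$, while for $\beta<1/3$ the optimal exponent is $1/\beta-2$, which can be arbitrarily large.

The fast rates come from the left endpoint of the transition law, which moves with the parameters. This mechanism is classical for regression and autoregression with positive i.i.d. errors, see Davis and McCormick [6], Smith [19] and Nielsen and Shephard [18]. Here the law near the endpoint depends on the state and need not be regularly varying, and the informative states are visited rarely.

We do not treat the pure immigration case $C=0$, the boundary value $\beta=0$, or limit distributions.

## 2. CBI processes

For a signed measure $R$ on $\mathbb R$, let $\|R\|$ be its total variation norm, $\widehat R$ its Laplace transform and $\partial R$ its distributional derivative. We write $\delta_y$ for a Dirac measure and $\mathrm{Leb}_I$ for Lebesgue measure on $I$. The squared Hellinger distance is $H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$.

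Throughout, $c,\mu,\nu$ and a point $\theta_0=(0,\beta_0)$ are fixed, and

$$
\int_0^\infty(z^2\vee z^3)\,\mu(dz)+\int_0^\infty(z\vee z^3)\,\nu(dz)<\infty,\qquad C>0,\qquad\beta_0>0.\tag{2.1}
$$

The unknown parameter is $\theta=(b,\beta)$. The branching and immigration mechanisms are

$$
\varphi_b(\lambda)=c\lambda^2-b\lambda+\int(e^{-\lambda z}-1+\lambda z)\,\mu(dz),\qquad
\psi_\beta(\lambda)=\beta\lambda+\int(1-e^{-\lambda z})\,\nu(dz).
$$

We work in $\Theta:=[-\zeta,\zeta]\times[\beta_0-\zeta,\beta_0+\zeta]$, where $0<\zeta\le\frac12\min\{1,\beta_0,\varphi_0(1)\}$ is decreased when necessary. The letters $K,a$ denote positive constants that may change from line to line. They do not depend on $\theta\in\Theta$, on the state $x$, or on $n$.

Put $D:=\int z\,\mu(dz)\in(0,\infty]$ if $c=0$, and $D:=\infty$ if $c>0$. Let $v:=\beta_0/D$.

We recall some standard facts, see Li [16, Chapter 3]. Let $u_t(\lambda)$ solve $\partial_tu_t=-\varphi_b(u_t)$, $u_0=\lambda$. For the process started from $x$,

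$$
\mathbb E_{\theta,x}\,e^{-\lambda X_t}=\exp\Big\{-xu_t(\lambda)-\int_0^t\psi_\beta(u_s(\lambda))\,ds\Big\}.\tag{2.2}
$$

In particular, the transition laws are weakly continuous in $(x,\theta)$. Denote the law of $X_1$ by $P_x^\theta$ and its Laplace transform by $e^{-F_x^\theta}$. Let $Q_t(x,\cdot)$ be the law with transform $e^{-xu_t}$. With primes denoting derivatives in $\lambda$,

$$
u_t'(\lambda)=\exp\Big\{-\int_0^t\varphi_b'(u_s(\lambda))\,ds\Big\},\qquad
\partial_tu_t(\lambda)=-\varphi_b(\lambda)u_t'(\lambda).\tag{2.3}
$$

Since $\varphi_b(\lambda)\le|b|\lambda+C\lambda^2/2$, we have

$$
u_t(\lambda)\ge e^{-|b|t}\frac{\lambda}{1+C\lambda t/2}.\tag{2.4}
$$

For $t>0$ there is a measure $l_t$ on $(0,\infty)$ such that

$$
u_t(\lambda)=d_t\lambda+\int(1-e^{-\lambda y})\,l_t(dy),\qquad d_t=e^{(b-D)t},\qquad u_t'(0)=e^{bt}.
$$

Put $J(\lambda):=\int_0^1u_s(\lambda)\,ds$ and $\pi_b:=\int_0^1l_s\,ds$. The law $P_x^\theta$ is infinitely divisible, and its Lévy measure $\Pi_x^\theta$ satisfies

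$$
\Pi_x^\theta=\Pi_0^\theta+x\,l_1,\qquad \Pi_0^\theta\ge\beta\pi_b.\tag{2.5}
$$

With $\bar x:=1+x$, its first three cumulants are

$$
x+\tilde\beta+O(|b|\bar x),\qquad Cx+O(1+|b|\bar x),\qquad O(\bar x).\tag{2.6}
$$

If $D<\infty$, let $\ell_t(x)$ solve $\partial_t\ell_t=\beta-(D-b)\ell_t$, $\ell_0=x$. Integrating the derivative of $s\mapsto\ell_{1-s}(x)u_s(\lambda)$ gives

$$
F_x^\theta(\lambda)=\ell_1(x)\lambda+\int_0^1\!\int(1-e^{-zu_s(\lambda)})\,\big(\ell_{1-s}(x)\mu+\nu\big)(dz)\,ds.\tag{2.7}
$$

Thus $\ell_1(x)$ is the drift of $P_x^\theta$, and hence the left endpoint of its support. Note that $\ell_t(x)$ lies between $x$ and $\beta/(D-b)$. Under $\theta_0$ the set $[v,\infty)$ is absorbing; compare Duhalde et al. [8].

Finally, let $W=W_b$ be the scale function of $\varphi_b$. We use the following properties, see Kuznetsov et al. [15, Sections 2 and 3].

- $W$ vanishes on $(-\infty,0)$. On $(0,\infty)$ it is positive, continuous, increasing and log-concave.
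- $\int_0^\infty e^{-\lambda y}W(y)\,dy=1/\varphi_b(\lambda)$ beyond the largest zero of $\varphi_b$, hence for $\lambda\ge1$.
- $W(0+)=0$ if $D=\infty$, and $W'(0+)=1/c$ if $c>0$.

The first two properties give $W(y)\le Ke^y$, and $W_b(y)\to W_0(y)$ as $b\to0$ for $y>0$.

## 3. Main results

Define

$$
\tau:=\frac2C\Big(\beta_0+\int z\,\nu(dz)\Big).
$$

If $D=\infty$, put $\kappa:=2$. If $D<\infty$, put

$$
\begin{gathered}
L(s):=(v\mu+\nu)\big((e^{-s},\infty)\big),\qquad
\Gamma(t):=\inf_{0\le s\le t}\{L(s)+2(t-s)\},\\
\kappa:=\limsup_{t\to\infty}\frac{\Gamma(t)}t\in[0,2].
\end{gathered}\tag{3.1}
$$

If $L(s)/s\to\sigma\in[0,\infty]$, then the upper limit is a limit and $\kappa=\sigma\wedge2$.

We measure performance uniformly over the nearly critical sets

$$
\Theta_n(B):=[-B/n,B/n]\times[\beta_0-\zeta,\beta_0+\zeta].
$$

**3.1 Definition.** A real number $\gamma$ is *attainable for $b$* if there are $\zeta>0$ and estimators $T_n=T_n(X_1,\dots,X_n)$ such that, for all $B,\varepsilon>0$,

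$$
\sup_{\theta\in\Theta_n(B)}\mathbb P_\theta\big(n^\gamma|T_n-b|>\varepsilon\big)\to0.
$$

Let $\gamma_b$ be the supremum of the attainable numbers. Define $\gamma_\beta$ in the same way.

As usual in local minimax theory, the estimators may be tuned to $\theta_0$ and $\gamma$. Constant estimators show that $\gamma_b\ge1$ and $\gamma_\beta\ge0$. These are the exponents that CLS achieves at $\theta_0$ without any localization [1]. Since $\nu$ is known, estimating $\beta$ and estimating $\tilde\beta$ are equivalent.

**3.2 Theorem.** *Suppose that (2.1) holds and $(\tau,\kappa)\ne(1,0)$. Then*

$$
\gamma_\beta=\begin{cases}(1-\tau)/\kappa,&\tau<1,\\ 0,&\tau\ge1,\end{cases}
\qquad\qquad \gamma_b=\max\{1,\gamma_\beta\},
$$

*where $(1-\tau)/0:=\infty$.*

**3.3 Remark.** For $c=0$, $\nu=0$ and $\mu(dz)=z^{-1}e^{-z}dz$ we have $C=D=1$, $\tau=2\beta_0$ and $L(s)\sim\beta_0s$. Hence

$$
\gamma_b=\max\{1,\ 1/\beta_0-2\}.
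$$

So every exponent in $[1,\infty)$ occurs within one family satisfying all the assumptions of [1]. If $c=0$, $\tau<1$ and $\mu,\nu$ are finite, then $\gamma_b=\gamma_\beta=\infty$. By contrast, the CLS limit law in [1] depends only on $C$ and $\tilde\beta$.

**3.4 Remark.** The infimum in (3.1) matters. Let $c=0$, let $\mu\neq0$ be finite, and let $\nu=\sum_{j\ge1}2^{j-1}\delta_{\exp(-2^j)}$. The lower and upper limits of $L(s)/s$ are $1/2$ and $1$. For $2^j<t\le2^{j+1}$ we have $\Gamma(t)=\min\{2^j,\,2t-3\cdot2^{j-1}\}+O(1)$, so $\kappa=4/5$.

We derive Theorem 3.2 from an upper bound and a lower bound.

**3.5 Theorem.** *Suppose that (2.1) holds, $\tau<1$, $\gamma>0$ and $\gamma\kappa<1-\tau$. Then $\gamma$ is attainable for both $b$ and $\beta$.*

Call a sequence $(r_n)$ a *lower rate for $b$* if there is $\eta>0$ with the following property. For infinitely many $n$ there is $h\in[\eta r_n,r_n]$ such that every estimator $T_n$ satisfies

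$$
\max_{b\in\{0,h\}}\mathbb P_{(b,\beta_0)}\big(|T_n-b|\ge h/2\big)\ge\eta.
$$

Lower rates for $\beta$ are defined in the same way, using the points $(0,\beta_0)$ and $(0,\beta_0+h)$. Thus each lower bound holds even if the other parameter is known.

**3.6 Theorem.** *Suppose that (2.1) holds.*

*(i) Let $\tau\le1$ and $\gamma\kappa>1-\tau$. Then $n^{-\gamma}$ is a lower rate for $\beta$. If $\gamma\ge1$, it is also a lower rate for $b$.*

*(ii) Let $\tau>1$. Then $n^{-1}$ is a lower rate for $b$, and $(\log n)^{-1/2}$ is a lower rate for $\beta$.*

*In particular, $n^{-1}$ is a lower rate for $b$ whenever $\kappa+\tau>1$. The bounds hold for all sufficiently large $n$ if $\tau>1$, if $c>0$, or if $D<\infty$ and the upper limit in (3.1) is a limit.*

**Proof of Theorem 3.2.** The inequalities "$\ge$" follow from Theorem 3.5 and the comment after Definition 3.1. If $(r_n)$ is one of the lower rates in Theorem 3.6 and $\inf_n n^\gamma r_n>0$, then $\gamma$ is not attainable, because both parameter points lie in $\Theta_n(1)$ for large $n$. This gives "$\le$". $\square$

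## 4. Proof of Theorem 3.5

In this section, "with high probability" means with probability tending to $1$ uniformly on $\Theta_n(B)$, for every $B$.

**4.1 Lemma.** *Let $0<p<1-\tau$.*

*(i) There are $\zeta,M>0$ such that, with high probability, at least $n^p$ of $X_0,\dots,X_{n-1}$ lie in $[0,M]$.*

*(ii) Let $D<\infty$ and $\varepsilon>0$. There are $\zeta>0$ and open intervals $I_1,I_2\subset(0,(1+\varepsilon)v)$ with disjoint closures such that the same holds for each $I_i$.*

**Proof.** (i) Take $q\in(p,1-\tau)$ and $f(x):=\bar x^q$. Choose $\zeta$ so that $\tilde\beta<(1-q)C/2$ on $\Theta$. Since $f^{(4)}<0$, the function $f$ lies below its cubic Taylor polynomial at the mean of $P_x^\theta$. Together with concavity and (2.6), this gives, for large $n$,

$$
\mathbb E_{\theta,x}f(X_1)-f(x)\le q\bar x^{q-1}\Big(\tilde\beta-\frac{(1-q)C}2+\frac K{\bar x}\Big)+\frac{KB}nf(x).
$$

The first term is at most $K\mathbf 1_{\{x\le M\}}$ for some $M$ independent of $B$. With $N_k:=\#\{j<k:X_j\le M\}$, the process $(1+KB/n)^{-k}f(X_k)-KN_k$ is therefore a supermartingale. Stop it when $N_k\ge n^p$, or at time $n$. Markov's inequality yields

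$$
\mathbb P_\theta\big(N_n<n^p,\ X_n>n/\log n\big)\le Ke^{KB}n^p(n/\log n)^{-q}\to0.
$$

By (2.2) and (2.4) with $\lambda=n^{-1}\log n$,

$$
\mathbb P_\theta(X_n\le n/\log n)\le e\,\big(1+\tfrac C2\log n\big)^{-2\beta e^{-B}/C}\to0.
$$

(ii) First let $\theta=\theta_0$. By weak continuity, a chain of $r$ successive support points of one-step laws ends in the support of the $r$-step law. The support of $P_v^{\theta_0}$ contains $v$ and some $y>v$. Since $\ell_r(y)\downarrow v$, for some $r$ the $(r+1)$-step law from $v$ has support points $v$ and $\ell_r(y)\in(v,(1+\varepsilon)v)$. Let $I_1,I_2$ be small open intervals around them.

Both intervals are reached in $r+1$ steps with positive probability from every point near $v$. Also, $\ell_j(x)\to v$ uniformly on $[0,M]$. Hence, for some integer $m$, we have $\mathbb P_{\theta_0,x}(X_m\in I_i)>0$ for all $x\in[0,M]$ and $i=1,2$. These probabilities are lower semicontinuous in $(x,\theta)$. After decreasing $\zeta$, they are at least $a$ on $[0,M]\times\Theta$.

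Apply (i) up to time $n-m$ with an exponent $p'\in(p,1-\tau)$, taking $M$ above to correspond to $p'$. Every $m$-th visit to $[0,M]$ starts a trial, which ends in $I_i$ with conditional probability at least $a$. The trials do not overlap, so comparison with a binomial law proves the claim. $\square$

Choose $p$ with $\gamma\kappa<p<1-\tau$, and put $N:=\lfloor n^p\rfloor$. The estimators below are defined arbitrarily if the required visits do not occur.

**The case $\kappa=2$.** Here $\gamma<1$, so only $\beta$ needs an argument. Average $X_{k+1}-X_k$ over the first $N$ times $k<n$ with $X_k\le M$. By (2.6), the average equals $\tilde\beta+O(B/n)$ plus a martingale term with second moment at most $K/N$. Since $\gamma<p/2$, this attains $\gamma$.

**The case $\kappa<2$.** We match empirical Laplace transforms at a large argument. A related use of high order moments for endpoint estimation appears in Girard et al. [9].

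Here $D<\infty$. Fix $\kappa_1\in(\kappa,2)$. For large $t$ there is $s\le t$ with $L(s)+2(t-s)\le\kappa_1t$. Then $s\ge(1-\kappa_1/2)t$, so $L((1-\kappa_1/2)t)\le\kappa_1t$. Consequently $L(s)\le K(1+s)$, and

$$
\int_{(0,e^{-s}]}z\,(v\mu+\nu)(dz)\le K(1+s)e^{-s},\qquad s\ge0.\tag{4.1}
$$

Choose $\varepsilon>0$ such that $4\alpha:=p-\gamma(1+\varepsilon)(\kappa+\varepsilon)>0$. Take $I_1,I_2$ from Lemma 4.1, and let $\zeta$ be so small that $\beta/(D-b)\le(1+\varepsilon)v$ on $\Theta$. Put $t:=\gamma\log n$. For large $n$ choose $s\in[0,t]$ with

$$
L(s)+2(t-s)\le(\kappa+\varepsilon)t,
$$

and set $\lambda:=e^s/(1+s)$. Define

$$
Z_k(\theta):=\exp\{F_{X_k}^\theta(\lambda)-\lambda X_{k+1}\}.
$$

Let $A_i(\theta)$ be the average of $Z_k(\theta)$ over the first $N$ times $k<n$ with $X_k\in I_i$. Our estimator $\hat\theta=(\hat b,\hat\beta)$ is a measurable minimizer over $\Theta$ of the continuous function $\max_{i=1,2}|\log A_i|$.

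Let $\theta$ be the true parameter. Given $X_k=x$, the variable $Z_k(\theta)$ has mean $1$ and second moment $\exp\{2F_x^\theta(\lambda)-F_x^\theta(2\lambda)\}$. The linear term of (2.7) cancels in this expression, and the integral term is increasing in $\lambda$. So, for $x\in I_1\cup I_2$, (4.1) gives

$$
2F_x^\theta(\lambda)-F_x^\theta(2\lambda)\le(1+\varepsilon)\int(1\wedge e^\zeta\lambda z)\,(v\mu+\nu)(dz)\le(1+\varepsilon)L(s)+K.
$$

Thus, when the $N$ visits occur, $A_i(\theta)-1$ equals a martingale term with second moment at most

$$
KN^{-1}e^{(1+\varepsilon)L(s)}\le Ke^{-2(t-s)}n^{-4\alpha}.
$$

Put $\Delta:=e^{s-t}n^{-\alpha}$, which tends to $0$. With high probability $|\log A_i(\theta)|\le2\Delta$ for $i=1,2$. By the definition of $\hat\theta$, we then have $|\log(A_i(\hat\theta)/A_i(\theta))|\le4\Delta$.

The ratio $A_i(\hat\theta)/A_i(\theta)$ is a convex combination of values $e^{g(x)}$, $x\in I_i$, where $g(x):=F_x^{\hat\theta}(\lambda)-F_x^\theta(\lambda)$ is affine. Hence $|g|\le4\Delta$ at some point of each $I_i$. The intervals are a positive distance apart, so the slope and the intercept of $g$ are at most $K\Delta$ in absolute value.

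The slope of $g$ is the difference of the values of $u_1(\lambda)$ at $\hat b$ and $b$. Differentiating the equation for $u$ gives

$$
\partial_bu_r(\lambda)=\int_0^ru_y(\lambda)\,u_{r-y}'(u_y(\lambda))\,dy.\tag{4.2}
$$

Since $d_r\le u_r'\le e^{br}$, it follows that on $\Theta$

$$
\partial_bu_1(\lambda)\ge a\lambda,\qquad|\partial_bF_0^\theta(\lambda)|\le K\lambda,\qquad\partial_\beta F_0^\theta(\lambda)=J(\lambda)\ge a\lambda.
$$

The slope therefore controls $\hat b-b$, and the intercept then controls $\hat\beta-\beta$. With high probability,

$$
|\hat b-b|+|\hat\beta-\beta|\le K\Delta/\lambda\le K(1+\gamma\log n)\,n^{-\gamma-\alpha}.\qquad\square
$$

## 5. Proof of Theorem 3.6

The main step is the following estimate, proved in Appendix B.

**5.1 Proposition.** *Let $\kappa'=0$ or $0<\kappa'<\kappa$. There are $K,a>0$ and a set $\mathcal H\subset(0,1)$ accumulating at $0$ such that, for $h\in\mathcal H$ and $x\ge v$,*

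$$
H^2\big(P_x^{\theta_0},P_x^{(0,\beta_0+h)}\big)\le Kh^2/\bar x+Kh^{\kappa'}e^{-ax},\tag{5.1}
$$

*and, if $c=0$,*

$$
H^2\big(P_x^{\theta_0},P_x^{(h,\beta_0)}\big)\le Kh^2\bar x+Kh^{\kappa'}e^{-ax}.\tag{5.2}
$$

*One can take $\mathcal H=(0,h_0)$ if $\kappa'=0$, if $c>0$, or if $D<\infty$ and the upper limit in (3.1) is a limit.*

First consider $b$ when $c>0$. Replacing $b=0$ by $b=h$ in (1.1) amounts to adding the drift $h\sqrt{X_s/(2c)}$ to $\mathcal B$. Apply Girsanov's theorem up to the exit times from bounded sets, and use lower semicontinuity of relative entropy. The relative entropy of the law of the sample under $\theta_0$ with respect to its law under $(h,\beta_0)$ is then at most

$$
\frac{h^2}{4c}\int_0^n\mathbb E_{\theta_0}X_s\,ds\le Kh^2n^2.
$$

Pinsker's inequality gives all the assertions about $b$ in this case.

For the other cases we need occupation estimates under $\theta_0$. By (2.2), (2.4), monotonicity of $\psi_{\beta_0}$ and the bound $\psi_{\beta_0}(\lambda)\ge\tau C\lambda/2-K\lambda^2$,

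$$
\mathbb E_{\theta_0,x}e^{-\lambda X_k}\le Ke^{-xu_k(\lambda)}(1+C\lambda k/2)^{-\tau},\qquad0<\lambda\le1.
$$

Since $1/\bar x\le\int_0^1e^{-\lambda x}d\lambda$, we obtain for $n\ge2$, uniformly in $x$,

$$
\sum_{k<n}\mathbb E_{\theta_0,x}\frac1{1+X_k}\le
\begin{cases}Kn^{1-\tau}\log^2n,&\tau\le1,\\K\log n,&\tau>1.\end{cases}\tag{5.3}
$$

If $\tau>1$, dominated convergence also gives

$$
\sum_{k\ge0}\mathbb E_{\theta_0,x}e^{-aX_k}\to0\qquad\text{as }x\to\infty.\tag{5.4}
$$

Let $\theta_1$ be $(h,\beta_0)$ or $(0,\beta_0+h)$. By Lemma A.3, for each large $M\ge v$ both $P_0^{\theta_0}$ and $P_0^{\theta_1}$ dominate $\eta_M\mathrm{Leb}_{[M,M+1]}$, where $\eta_M>0$ does not depend on small $h$. Put

$$
S:=\sup_{x\in[M,M+1]}\sum_{k<n}\mathbb E_{\theta_0,x}H^2\big(P_{X_k}^{\theta_0},P_{X_k}^{\theta_1}\big).
$$

Suppose that $S\le1/50$. By Lemma C.2, the two conditional laws of $(X_2,\dots,X_n)$ given $X_1=x\in[M,M+1]$ have a common part of mass at least $1/2$. The two laws of the sample then have a common part of mass at least $\eta_M/2$. Every estimator errs by at least $h/2$ for one of the two parameter values, so one of its two error probabilities is at least $\eta_M/4$.

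It remains to ensure $S\le1/50$. Proposition 5.1 applies to every term of $S$, because $[v,\infty)$ is absorbing. Let $\xi\in(0,1)$ be a small constant.

(i) Choose $\kappa'<\kappa$ with $\gamma\kappa'>1-\tau$. For infinitely many $n$, the set $\mathcal H$ contains some $h\in[\xi(2n)^{-\gamma},\xi n^{-\gamma}]$. If $\mathcal H=(0,h_0)$, this holds for all large $n$. By (5.3) and $e^{-ax}\le K/\bar x$, for $\beta$ we have

$$
S\le Kn^{1-\tau-\gamma\kappa'}\log^2n\to0.
$$

For $b$ there is the additional term $Kh^2\sum_{k<n}\mathbb E_{\theta_0,x}(1+X_k)$. If $\gamma\ge1$, it is at most $K\xi^2+o(1)$.

(ii) Take $\kappa'=0$. By (5.4), we can choose $M$ so that the exponential terms contribute at most $1/100$ to $S$. Take $h=\xi/n$ for $b$ and $h=\xi/\sqrt{\log n}$ for $\beta$. The remaining terms contribute at most $K\xi^2+o(1)$.

In both cases a small $\xi$ gives $S\le1/50$. $\square$

# Appendices

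## A. On the transition laws of CBI processes

Scale functions have been used to study the regularity of CBI laws by Keller-Ressel and Mijatović [14] and Chazal et al. [5]. The identities in the first lemma are of the same kind. Let $G_{z,t}$ be the restriction of $\int_0^tQ_s(z,\cdot)\,ds$ to $(0,\infty)$, and put $\bar l_t(y):=l_t((y,\infty))$.

**A.1 Lemma.** *For $z,t>0$,*

$$
G_{z,t}(dy)=\frac1y\Big(\int W(y-y')\,Q_t(z,dy')-W(y-z)\Big)dy.\tag{A.1}
$$

*If $D=\infty$, then*

$$
\pi_b(dy)=\frac1y\big(W'-W'*\bar l_1\big)(y)\,dy.\tag{A.2}
$$

**Proof.** By (2.3), for $\lambda\ge1$ the Laplace transform of $yG_{z,t}(dy)$ is

$$
\int_0^tzu_s'e^{-zu_s}ds=\frac{e^{-zu_t(\lambda)}-e^{-z\lambda}}{\varphi_b(\lambda)}.
$$

If $D=\infty$, the transform of $y\pi_b(dy)$ is

$$
J'(\lambda)=\frac{\lambda}{\varphi_b(\lambda)}\Big(1-\frac{u_1(\lambda)}\lambda\Big).\tag{A.3}
$$

Here $\lambda/\varphi_b$ and $u_1/\lambda$ are the transforms of $W'$ and $\bar l_1$. $\square$

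Let $\mathcal P_0$ be the class of Laplace transforms of signed measures on $[0,\infty)$ whose norms are bounded uniformly in $\theta\in\Theta$, in $x$, and in time variables in $[0,1]$. For $k\ge1$, let $\mathcal P_k:=\sum_{j=1}^k\lambda^j\mathcal P_0$. Then $\mathcal P_j\mathcal P_k\subset\mathcal P_{j+k}$. By weak-* compactness, the transforms of measures with norm at most a given number form a convex set that is closed under pointwise limits on $(0,\infty)$. Norm bounds therefore pass through integrals over a parameter.

**A.2 Lemma.** *We have $J\in\mathcal P_1$ and $\bar x^{-1}\partial_b^kF_x^\theta\in\mathcal P_k$ for $k=1,2,3$. Moreover, $\bar l_t(y)$ is non-decreasing in $b$.*

**Proof.** The function $u_t/\lambda$ is the transform of $d_t\delta_0+\bar l_t(y)\,dy$, which has mass $e^{bt}$. So $u_t,J\in\mathcal P_1$. Write $u^{[k]}:=\partial_b^ku$. Differentiating the equation for $u$ gives

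$$
u_t^{[k]}=\int_0^tS_k(s)\,u_{t-s}'(u_s)\,ds,
$$

where

$$
\begin{gathered}
S_1=u,\qquad S_2=2u^{[1]}-\varphi_0''(u)(u^{[1]})^2,\\
S_3=3u^{[2]}-3\varphi_0''(u)u^{[1]}u^{[2]}-\varphi_0'''(u)(u^{[1]})^3.
\end{gathered}
$$

By (2.1), the functions $u_{t-s}'$, $\varphi_0''$, $\varphi_0'''$, $\psi_\beta'$, $\psi_\beta''$ and $\psi_\beta'''$ belong to $\mathcal P_0$. Composition with $u_s$ preserves $\mathcal P_0$, because it applies the Markov kernel $Q_s$ to the underlying measure. Induction gives $u^{[k]}\in\mathcal P_k$, and the chain rule gives the claim about $F$.

For $k=1$ the formula shows that $u_t^{[1]}/\lambda$ is the transform of a positive measure. This proves the monotonicity. $\square$

**A.3 Lemma.** *For small $\zeta$, there is an interval $I$ of length one such that $l_1\ge a\,\mathrm{Leb}_I$ on $\Theta$. For every sufficiently large $M$ there is $\eta_M>0$ such that $P_0^\theta\ge\eta_M\mathrm{Leb}_{[M,M+1]}$ on $\Theta$.*

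**Proof.** We begin with an observation. Consider infinitely divisible laws on $[0,\infty)$ with means at most $K$, whose Lévy measures all dominate a fixed positive multiple of Lebesgue measure on a fixed interval. Each is the convolution of a fixed compound Poisson law and a law giving mass at least $1/2$ to $[0,2K]$. The absolutely continuous part of the first factor has a density bounded below on compact subsets of some half-line. So, for each large $M$, all these laws dominate a common positive multiple of $\mathrm{Leb}_{[M,M+1]}$.

Suppose that $\mu\ne0$, and let $z_*>0$ be in its support. For $b=0$, the law $Q_{1/2}(z_*,\cdot)$ has mean $z_*$ and positive variance. It therefore charges $[0,z_*-4\varepsilon)$ for some $\varepsilon>0$. By weak continuity, this mass stays bounded below for $(b,z)$ near $(0,z_*)$. For such $(b,z)$, formula (A.1) gives

$$
G_{z,1/2}\ge a\,\mathrm{Leb}_{[z_*-3\varepsilon,\,z_*-2\varepsilon]}.
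$$

By (2.3), $e^{-bt}(d_t\delta_0+y\,l_t(dy))$ is an infinitely divisible law with bounded mean, and its Lévy measure dominates $\int G_{z,t}\,z\,\mu(dz)$. The observation yields $l_t\ge a\,\mathrm{Leb}_I$ for all $t\in[1/2,1]$. If $\mu=0$, this bound is immediate, since $l_t$ is then an explicit multiple of an exponential law.

Hence $\Pi_0^\theta\ge\beta\pi_b\ge a\,\mathrm{Leb}_I$, and the observation applies to $P_0^\theta$. $\square$

Define the third modulus of smoothness

$$
w_x(t):=\sup_{\theta\in\Theta}\ \sup_{|s|\le t}\big\|(\delta_s-\delta_0)^{*3}*P_x^\theta\big\|.
$$

We have $w_x\le8$, and $w_x(mt)\le m^3w_x(t)$ for positive integers $m$.

**A.4 Lemma.** *For $x\ge v$ and $t>0$,*

$$
w_x(t)\le Kt^3\bar x^{-3/2}+Ke^{-ax}w_v(t).\tag{A.4}
$$

*If $R$ is a centred law with variance $\sigma^2$, then*

$$
\|P_x^\theta*R-P_x^\theta\|\le K(1+\sigma^2)/\bar x.\tag{A.5}
$$

**Proof.** Let $U:=\mathrm{Leb}_I$. By (2.5) and Lemma A.3, $P_x^\theta$ is the convolution of $P_v^\theta$, the law $\sum_jp_jU^{*j}$, and a further probability law. Here $(p_j)$ is Poisson with mean $a(x-v)$.

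The density of $U^{*j}$ is unimodal with maximum $O(j^{-1/2})$, so $\|\partial U^{*j}\|\le Kj^{-1/2}$. Splitting the factors into blocks gives $\|\partial^iU^{*j}\|\le Kj^{-i/2}$ for $i=2,3$ and $j\ge3$. Hence

$$
\sum_{j\ge3}p_j\|\partial^iU^{*j}\|\le K\bar x^{-i/2},\qquad p_0+p_1+p_2\le Ke^{-ax}.
$$

The case $i=3$ gives (A.4). The case $i=2$ and Taylor's formula give (A.5). $\square$

The next proof uses the Poisson construction of an infinitely divisible law on $[0,\infty)$. Suppose its Lévy measure dominates $\int R_z\,m(dz)$, where the $R_z$ are probability laws. Conditionally on a Poisson point process $(z_i)$ with intensity $m$, the law then has independent summands with laws $R_{z_i}$. Each summand can absorb one difference, at the cost $\|(\delta_s-\delta_0)*R_z\|\le|s|\,\|\partial R_z\|$.

**A.5 Lemma.** *Let $c=0$ and $0<\kappa''<\kappa$. For small $\zeta$, there are $K$ and arbitrarily small $h>0$ such that*

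$$
w_v(rh)\le Kr^2h^{\kappa''}\qquad\text{for all }r\ge1.
$$

*If $D<\infty$ and the upper limit in (3.1) is a limit, this holds for all small $h$.*

**Proof.** *The case $D<\infty$.* Choose $\alpha\in(0,1)$ with $\alpha^3\kappa>\kappa''$, and $\zeta$ so small that $\beta/(D-b)\ge\alpha v$ on $\Theta$. By (2.7),

$$
\Pi_v^\theta\ge\alpha\int G_{z,1}\,(v\mu+\nu)(dz).
$$

The probability measure $G_{z,1}$ is carried by $[d_1z,\infty)$ and has mean at most $e^\zeta z$. So it gives mass at least $\alpha$ to $(0,1]$ when $z\le z_0$, for a small $z_0$. Let $R_z$ be its normalized restriction to $(0,1]$. The bracket in (A.1) is a difference of two non-decreasing functions, both bounded by $W(1)$ on $(0,1]$. Hence $\|\partial R_z\|\le K/z$.

Use the Poisson construction with $m:=\alpha^2(v\mu+\nu)$ restricted to $(0,z_0]$. Let $Z$ be the third largest point, counting multiplicity, or $0$ if there is none. Then

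$$
w_v(y)\le K\,\mathbb E\min\{1,(y/Z)^3\},\qquad \mathbb P(Z\le e^{-s})\le Ke^{-\alpha^3L(s)}\quad(s\ge0).
$$

Write $h=e^{-t}$. We claim that

$$
\mathbb P(Z\le rh)\le Kr^2e^{-\alpha^3\Gamma(t)},\qquad r\ge1.
$$

If $rh\le1$, this follows from $L(t-\log r)\ge\Gamma(t)-2\log r$. If $rh>1$, it follows from $\Gamma(t)\le L(0)+2t\le L(0)+2\log r$. Therefore

$$
w_v(rh)\le K\sum_{j\ge0}8^{-j}\,\mathbb P(Z\le2^jrh)\le Kr^2e^{-\alpha^3\Gamma(t)}.
$$

It remains to choose $t$ with $\alpha^3\Gamma(t)\ge\kappa''t$.

*The case $D=\infty$.* We first show that, for small $\varepsilon$,

$$
\big\|\partial\big(\pi_b|_{[2\varepsilon,1]}\big)\big\|\le K\varepsilon^{-4}.\tag{A.6}
$$

Taking right derivatives, $\chi:=W'/W$ is non-increasing. Put $\lambda:=\chi(\varepsilon)$ and suppose that $\lambda\ge2$. Log-concavity gives $W(y)\le W(\varepsilon)e^{\lambda(y-\varepsilon)}$ for $y\le\varepsilon$. Using $W(y)\le Ke^y$ for $y>\varepsilon$, we get

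$$
a\lambda^{-2}\le\frac1{\varphi_b(\lambda)}=\int_0^\infty e^{-\lambda y}W(y)\,dy\le Ke^{-\lambda\varepsilon}\le K(\lambda\varepsilon)^{-3}.
$$

Thus $\chi(\varepsilon)\le K\varepsilon^{-3}$ in all cases.

Let $f_0,f_1$ be the restrictions of $W'=\chi W$ to $(0,\varepsilon)$ and $[\varepsilon,1]$. Let $g,g_1$ be the restrictions of $\bar l_1$ to $(0,1]$ and $[\varepsilon,1]$. All four have bounded integrals. The variation of $f_1$ is at most $K\varepsilon^{-3}$, and that of $g_1$ is at most $K/\varepsilon$. On $[2\varepsilon,1]$ we have $W'*\bar l_1=f_1*g+f_0*g_1$. Now (A.6) follows from (A.2).

Since $c=0$ and $d_1=0$, formula (A.3) gives $\lambda J'(\lambda)\to\infty$. Hence $J(\lambda)/\log\lambda\to\infty$. As $J(\lambda)=\lambda\int_0^\infty e^{-\lambda y}\pi_b((y,\infty))\,dy$, the tail of $\pi_b$ is not $O(\log(1/y))$ as $y\downarrow0$.

Apply this with $b=-\zeta$, and use the monotonicity in Lemma A.2 and the bound $\pi_b((1,\infty))\le K$. For every $M\ge1$ we obtain arbitrarily small $\varepsilon$ such that

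$$
\beta\pi_b([2\varepsilon,1])\ge M\log(1/\varepsilon)\qquad\text{for all }\theta\in\Theta.
$$

The corresponding compound Poisson factor of $P_v^\theta$ has fewer than two jumps with probability at most $2\varepsilon^{M/2}$. By (A.6),

$$
w_v(y)\le Ky^2\varepsilon^{-8}+K\varepsilon^{M/2}.
$$

With $h:=\varepsilon^{M/4}$ this gives $w_v(rh)\le Kr^2h^{2-32/M}$. Take $M$ large. $\square$

## B. Proof of Proposition 5.1

**Step 1: from shifts to parameters.** We use Steklov averaging and the Landau–Kolmogorov inequality in $L^1$, see DeVore and Lorentz [7, Chapters 2 and 6]. The latter, extended to measures by mollification, says that

$$
r^j\|\partial^jR\|\le K\big(\|R\|+r^3\|\partial^3R\|\big),\qquad r>0,\quad j=1,2.
$$

For $s>0$, let $Y$ be the sum of three independent uniform variables on $[0,s/3]$. With $\mathcal L$ denoting laws, put

$$
k_s:=\delta_0-\mathbb E(\delta_0-\delta_Y)^{*3}=3\mathcal L(Y)-3\mathcal L(2Y)+\mathcal L(3Y),\qquad R^\theta:=k_s*P_x^\theta.
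$$

Since $\partial^3\mathcal L(jY)=(3/(js))^3(\delta_0-\delta_{js/3})^{*3}$, we have

$$
\|R^\theta\|\le7,\qquad\|R^\theta-P_x^\theta\|\le w_x(s),\qquad\|\partial^3R^\theta\|\le Ks^{-3}w_x(s).
$$

Write $F_{[k]}:=\partial_b^kF_x^\theta$. Then

$$
\partial_b^3\widehat R^\theta=\big(-F_{[1]}^3+3F_{[1]}F_{[2]}-F_{[3]}\big)\widehat R^\theta.
$$

By Lemma A.2, this is the transform of a measure with norm at most

$$
K\sum_{j=1}^3\bar x^j\|\partial^jR^\theta\|\le K\big(1+\bar x^3s^{-3}w_x(s)\big).
$$

Integrate three times in $b$ and choose $s=\bar xt$. Third differences with step $t$ of $b\mapsto P_x^{(b,\beta_0)}$, $|b|\le\zeta$, then have norm at most $K(t^3+w_x(\bar xt))$. By (A.4), for $x\ge v$ this is at most

$$
Kt^3\bar x^{3/2}+Ke^{-ax}w_v(t).\tag{B.1}
$$

Next consider the two families

$$
y\mapsto P_x^{\theta_0}*\delta_y\quad(y\in\mathbb R),\qquad
y\mapsto P_x^{(0,\beta_0+y)}*\delta_{-y}\quad(|y|\le\zeta).\tag{B.2}
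$$

Their third differences with step $t$ have norm at most $Kw_x(t)$. For the first family this is the definition of $w_x$. For the second, three derivatives in $y$ multiply the transform by $(\lambda-J)^3\in\lambda^3\mathcal P_0$, and the argument above applies with $s=t$.

**Step 2: Hellinger bounds.** Put

$$
\Omega(h):=\sum_{j\ge0}4^{-j}w_v(2^jh)\le11.
$$

Let $h\le\zeta/2$ and $x\ge v$. Lemma C.1 with $r=\zeta/(2\sqrt{\bar x})$ and (B.1) give

$$
H^2\big(P_x^{\theta_0},P_x^{(h,\beta_0)}\big)\le Kh^2\bar x+Ke^{-ax}\Omega(h).\tag{B.3}
$$

If $h>r$, this is trivial because $H^2\le2$.

Apply Lemma C.1 to the first family in (B.2) with $r=\sqrt{\bar x}$, and to the second with $r=\zeta/2$. At $b=0$ we have $J'(0)=1$. So, of any two members of the second family, one is the convolution of the other with a centred law of bounded variance. By (A.5), that family has diameter at most $K/\bar x$. Using (A.4), translation invariance of $H$ and the triangle inequality, we obtain

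$$
H^2\big(P_x^{\theta_0},P_x^{(0,\beta_0+h)}\big)\le Kh^2/\bar x+Ke^{-ax}\Omega(h).\tag{B.4}
$$

This proves the proposition for $\kappa'=0$.

If $c=0$ and $0<\kappa'<\kappa$, use Lemma A.5 with $\kappa''\in(\kappa',\kappa)$. Splitting the sum at $2^jh=1$ gives, for the small values of $h$ provided there,

$$
\Omega(h)\le Kh^{\kappa''}\log(1/h)+Kh^2\le Kh^{\kappa'}.
$$

**Step 3: the case $c>0$.** Let $b=0$, and let $V_y$ be the law with transform $e^{-yJ}$. By (A.2) and $W'(0+)=1/c$, the density of $\pi_0$ is asymptotic to $1/(cz)$ as $z\downarrow0$. Hence there are $z_0>0$ and $a\in(0,1)$ such that, for $y\ge\beta_0/6$,

$$
y\pi_0\ge a\int_0^{z_0}\big(z^{-1}\mathrm{Leb}_{(0,z)}\big)\,\frac{dz}z.
$$

In the Poisson construction, the largest point $Z$ satisfies $\mathbb P(Z\le z)=(z/z_0)^a$ for $z\le z_0$. Therefore

$$
\|(\delta_s-\delta_0)*V_y\|\le2\,\mathbb E\min\{1,s/Z\}\le K(1\wedge s)^a.
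$$

This bound is $\pi_0$-integrable in $s$. So $Je^{-yJ}$, which is the transform of $\int(\delta_0-\delta_s)*V_y\,\pi_0(ds)$, belongs to $\mathcal P_0$. Consequently

$$
\partial_\beta^3e^{-\beta J}=-\big(Je^{-\beta J/3}\big)^3\in\mathcal P_0,
$$

and Lemma C.1 gives $H^2(V_{\beta_0},V_{\beta_0+h})\le Kh^2$.

The law $P_x^{(0,\beta)}$ is the convolution of $V_\beta$ with a law not depending on $\beta$. So the left side of (B.4) is also at most $Kh^2$. Since

$$
\min\{h^2,e^{-ax}\}\le h^{\kappa'}e^{-a(1-\kappa'/2)x},
$$

the two bounds together give (5.1). $\square$

## C. Two inequalities for the Hellinger distance

The first lemma is a finite difference version of Glaeser's inequality $(f')^2\le2f\sup|f''|$ for non-negative functions [10]. The dyadic telescoping is that of Marchaud's inequality [7, Chapter 2]. Related bounds for Fisher information are in Bobkov et al. [4].

**C.1 Lemma.** *Let $(P_s)_{|s|\le2r}$ be probability measures, and put $\Lambda:=\sup_{s,s'}\|P_s-P_{s'}\|$. Suppose that all third differences of this family with step $t$ have norm at most $\omega(t)$. Then, for $0<h\le r$ and an absolute constant $K$,*

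$$
H^2(P_0,P_h)\le K\Big(\frac{h^2}{r^2}\Lambda+\sum_{j\ge0:\ 2^jh\le r/2}4^{-j}\omega(2^jh)\Big).
$$

**Proof.** Put $t_j:=2^jh$, and let $m$ be maximal with $t_m\le r$. Only finitely many measures are used below. Let $f(s)$ be their densities with respect to a common dominating measure, evaluated at a fixed point. For $j\le m$ put

$$
q_j:=2^{-j}\big(f(0)-f(t_j)\big),\qquad e_j:=4^{-j}\big(f(2t_j)-2f(t_j)+f(0)\big),
$$

and let $A:=\max_{j\le m}|e_j|$. Since $q_j-q_{j+1}=2^{j-1}e_j$, we have $q_0\le q_j+2^{j-1}A$. Suppose that $q_0>0$. There are three cases.

- If $q_0<A$, then $q_0^2\le Af(0)$.
- If $2^jA\le q_0<2^{j+1}A$ for some $j<m$, then $q_0\le2q_j\le2^{1-j}f(0)$. Hence $q_0^2\le4Af(0)$.
- If $2^mA\le q_0$, then $q_0\le2q_m$. Hence $q_0^2\le4^{1-m}f(0)\,|f(0)-f(t_m)|$.

Thus, on the set where $f(0)>f(h)$,

$$
\big(\sqrt{f(0)}-\sqrt{f(h)}\big)^2\le\frac{q_0^2}{f(0)}\le4A+4^{1-m}|f(0)-f(t_m)|.
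$$

We have $A\le|e_m|+\sum_{j<m}|e_{j+1}-e_j|$ and $\int|e_m|\le2\cdot4^{-m}\Lambda$. If $T$ denotes the shift of the parameter by $t_j$, then

$$
e_{j+1}-e_j=4^{-j-1}(T+3)(T-1)^3f(0).
$$

So $\int|e_{j+1}-e_j|\le4^{-j}\omega(t_j)$. Since $4^{-m}\le4h^2/r^2$, this gives the required bound on $\{f(0)>f(h)\}$. For the complementary set, apply the same argument to $s\mapsto f(h-s)$. $\square$

The second lemma is a version of an inequality of Kabanov et al. [13], see also Jacod and Shiryaev [11, Section V.4].

**C.2 Lemma.** *Let $\mathbb P,\mathbb P'$ be the laws of the first $n$ steps of two real-valued Markov chains with kernels $P_x,P_x'$ and the same starting point. Put $S:=\sum_{k<n}\mathbb E\,H^2(P_{X_k},P'_{X_k})$, with expectation under $\mathbb P$. Then $\|\mathbb P-\mathbb P'\|\le6\sqrt S+3S$.*

**Proof.** Let $Y_k^2$ be the product of the first $k$ one-step likelihood ratios, with $Y_k\ge0$. It is defined $\mathbb P$-almost surely. Write $H_k^2:=H^2(P_{X_k},P_{X_k}')$. Given the past, $Y_{k+1}-Y_k$ has mean $-Y_kH_k^2/2$ and second moment at most $Y_k^2H_k^2$.

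Let $\sigma:=n\wedge\inf\{k:|Y_k-1|>1/2\}$. Doob's decomposition gives $\mathbb E|Y_\sigma-1|\le\frac32\sqrt S+\frac34S$. Since $(1-Y_n^2)^+\le2|Y_\sigma-1|$,

$$
\|\mathbb P-\mathbb P'\|=2\,\mathbb E(1-Y_n^2)^+\le6\sqrt S+3S.\qquad\square
$$
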